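\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sfix}{\mathrm{sens}_{\mathrm{fix}}}
\newcommand{\ssep}{\mathrm{sens}_{\mathrm{sep}}}
\newcommand{\sepo}{\mathrm{sens}_{\mathrm{epoch}}}

\title{Filtering at No Privacy Cost Beyond Permutation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding the most suspicious training examples is an effective defense against privacy audits. Modi, Balaji, Zhu, Kamath and Tian showed that such a rank-based filter leaves the R\'enyi privacy bound of Poisson-subsampled DP-SGD unchanged. They asked for a provably private filtering framework for algorithms that are not permutation-invariant, such as DP-FTRL.

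We give such a framework and determine its limits. For every nonnegative matrix mechanism, and every batch sampler that schedules examples independently, filtering preserves the exact worst-case privacy curve, provided that examples are compared only when their remaining schedules have the same law. For every sampler, this condition is necessary for the guarantee to hold for all such mechanisms. We then study DP-FTRL with a fixed data order and a filter that ranks the whole dataset. We compute its exact privacy cost, which is zero for epoch-aligned tree aggregation and approaches a factor $\sqrt2$ for the banded square root. Fading examples out over $R$ epochs brings the sensitivity within a factor $1+1/R$ of the minimum-separation sensitivity for every matrix, and this factor is optimal.
\end{abstract}

\section{Introduction}

Trained models can reveal their training data, and differential privacy (DP) \cite{DMNS06} is the standard way to bound what they reveal. Privacy audits complement these bounds by planting a canary example and trying to detect it. Modi, Balaji, Zhu, Kamath and Tian \cite{MBZ26} recently proposed a defense against such audits. During training, each example is scored by a \emph{sample signature}, a function of that example and the private model, and the $k$ highest-scoring examples are periodically discarded. Their main theoretical result \cite[Corollary 1]{MBZ26} is that Poisson-subsampled DP-SGD \cite{ACG16} keeps its R\'enyi DP bound when this filter is added.

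\subsection{Motivation}

The proof in \cite{MBZ26} needs a step-by-step composition analysis and an algorithm that is invariant under permuting the data. This excludes DP-FTRL \cite{KMS21} and other matrix mechanisms \cite{DMR22}, which correlate the noise across steps and control when each example is used. It also excludes the samplers designed for them \cite{CGM23,CGH25,DG26,MG26}. Going beyond permutation invariance is posed as an open problem in \cite[Section 1.4]{MBZ26}.

To see the difficulty, add an example $x$ to the dataset. If the filter discards $x$, it spares some example $z$ that it would otherwise have discarded. The two runs still differ in one example, but that example is now $z$, which has its own schedule. The difference between the runs can therefore follow a participation pattern that no single example could have.

\subsection{Our contributions}

We resolve the open problem in three parts.

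\begin{itemize}
\item \textbf{Filtering at no cost (Theorem~\ref{thm:main}).} Group examples into \emph{cohorts} whose remaining schedules have the same conditional law, and filter within each cohort. The result has the same dominating pair as the unfiltered matrix mechanism, so its $(\eps,\delta)$, R\'enyi and $f$-DP guarantees carry over, also for groups. This holds for every sampler that schedules examples independently, and for every \emph{stable} filter, a class that includes top-$k$ removal. Under Poisson sampling all examples form one cohort, and the case of independent noise recovers the result of \cite{MBZ26}.

\item \textbf{A converse (Theorem~\ref{thm:converse}).} Neither hypothesis can be weakened. For any sampler and any cohort that mixes different laws, removing a single top-scoring example violates the guarantee for some matrix. An unstable filter violates it already for DP-SGD.

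\item \textbf{The cost of global ranking (Theorems~\ref{thm:hard}--\ref{thm:lower}).} For DP-FTRL with a fixed order, we find the exact privacy of the dataset-wide filter. We then show that if flagged examples are faded out over $R$ epochs, the sensitivity is at most $1+1/R$ times the usual minimum-separation sensitivity. No reweighting rule with the same latency achieves a smaller factor for all matrices.
\end{itemize}

The main new step is a coupling in which the spared example $z$ takes over the remaining schedule of $x$. It takes the place of both composition and permutation invariance.

\subsection{Discussion}

\textbf{Effect on the defense.} An example in the top $k$ of the active set is also in the top $k$ of its cohort. On a given active set, the cohort filter thus removes everything that the global filter does, at the price of up to $k$ removals per cohort. Section~\ref{sec:global} is meant for settings where that price is too high.

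\textbf{Scope.} Our results concern provable privacy, and we make no claims about accuracy or empirical audits. We do not cover amplification by shuffling, where schedules are dependent. The bounds of Section~\ref{sec:global} do not use amplification.

\subsection{Prior work}

\textbf{Private filtering.} The closest work is \cite{MBZ26}, from which we take the filter and the fact that top-$k$ removal preserves neighboring datasets. We know of no earlier analysis of rank-based filtering under correlated noise. Stable transformations go back to \cite{McS09}. Our version also requires monotonicity, and corresponds to substitutability together with the law of aggregate demand in matching theory \cite{HM05}. The way one extra example propagates through repeated top-$k$ removals is the ``domino effect'' studied in \cite{CLN23}. The filters of \cite{FZ21} decide on each example separately and so avoid this effect.

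\textbf{Matrix mechanisms.} Sensitivity under a fixed order and under minimum separation was developed in \cite{CMRT23,CGM23}. Amplified accounting rests on a comparison lemma of \cite{CGST24}, and adaptive Gaussian accounting on \cite{DMR22,ST22,KTH23}. We use both as tools. We also borrow two ideas from outside privacy: grouping histories by the law of the future \cite{CY89}, and systematic sampling \cite{Mad49}.

\section{Overview}

\subsection{Preliminaries}

\textbf{Privacy.} Datasets are finite sets, with repeated examples told apart by tags. Neighboring datasets differ by adding or removing one example. All maps are assumed measurable.

For $\gamma>0$, let $H_\gamma(P\|Q)=\sup_A\,(P(A)-\gamma Q(A))$. A mechanism $\calM$ is $(\eps,\delta)$-DP if $H_{e^\eps}(\calM(D')\|\calM(D))\le\delta$ for all neighbors $D,D'$. Following \cite{ZDW22}, we say that $(P,Q)$ \emph{dominates} $(P',Q')$, written $(P',Q')\preceq(P,Q)$, if $H_\gamma(P'\|Q')\le H_\gamma(P\|Q)$ for all $\gamma>0$. The identity $H_\gamma(Q\|P)=1-\gamma+\gamma H_{1/\gamma}(P\|Q)$ shows that this is equivalent to $(Q',P')\preceq(Q,P)$. By Blackwell's theorem, $(P',Q')$ is then a post-processing of $(P,Q)$, and inherits its R\'enyi and $f$-DP bounds \cite{DRS22}. A mechanism is \emph{$\kappa$-GDP} if $(\Nor(\kappa,1),\Nor(0,1))$ dominates its output laws on all neighbors.

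We need two known facts about adaptive Gaussian sequences. In both, $\xi_1,\dots,\xi_N$ are independent standard Gaussian vectors in $\R^d$, and $\Gamma$ is their joint law.

\begin{lemma}[{\cite[Lemma 4.5]{CGST24}, as restated in \cite[Lemma 3.3]{CGH25}}]\label{lem:mog}
Let $\chi$ be a finitely supported random variable independent of the noise. Let $P'$ be the law of the sequence $y_i=m_i^\chi(y_1,\dots,y_{i-1})+\xi_i$. Suppose that $\norm{m_i^\chi}\le a_i^\chi$ always, for fixed vectors $a^\chi\in\R^N$. Then $(P',\Gamma)\preceq(\mathbb{E}_\chi\,\Nor(a^\chi,I_N),\Nor(0,I_N))$.
\end{lemma}

\begin{lemma}[\cite{ST22,KTH23}]\label{lem:gdp}
Let $P'$ be the law of the sequence $y_i=m_i(y_1,\dots,y_{i-1})+\xi_i$, where $\sum_i\norm{m_i}^2\le\kappa^2$ always. Then $(P',\Gamma)\preceq(\Nor(\kappa,1),\Nor(0,1))$.
\end{lemma}
\begin{proof}
Append one more term to the sequence so that $\sum_i\norm{m_i}^2=\kappa^2$. Dropping it is post-processing. Under pure noise, $M=\sum_i\langle m_i,y_i\rangle$ satisfies $\mathbb{E}\,e^{\lambda M-\lambda^2\kappa^2/2}=1$ for all $\lambda$, by iterated conditioning. So $M\sim\Nor(0,\kappa^2)$, and the likelihood ratio $e^{M-\kappa^2/2}$ has the same law as for the Gaussian pair.
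\end{proof}

\textbf{Matrix mechanisms.} Training has $T$ steps, and step $t$ produces a sum of clipped gradients $u_t\in\R^d$. For a matrix $C\in\R^{N\times T}$, the mechanism releases the rows
\begin{equation}\label{eq:mm}
y_i=\sum_{t} C_{it}u_t+\xi_i,\qquad i\in[N].
\end{equation}
Row $i$ is released after a fixed step $r(i)$, where $r$ is nondecreasing and $C_{it}=0$ for $t>r(i)$. We write $y_{<t}$ for the rows released before step $t$, and $y_{\le t}$ for $y_{<t+1}$.

We normalize the clipping norm to $1$ and absorb the noise multiplier into $C$. Thus $C=I/\sigma$ is DP-SGD. An invertible lower-triangular $C$, with $r(i)=i$, gives the optimizer the noisy gradients $u_t+(C^{-1}\xi)_t$. In tree aggregation, the rows of $C$ are the indicators of the dyadic intervals in $[T]$, divided by $\sigma$.

\textbf{Samplers.} Each example $z$ has a \emph{type} $\tau(z)$ from a finite set, and independently draws a \emph{schedule} $\pi(z)\in\{0,1\}^T$ from a law depending only on its type. It is used at step $t$ if $\pi_t(z)=1$. Most random samplers have a single type. For a fixed order, the type is the batch number and the schedule is deterministic. Adding an example then moves no other example, as in the zero-out adjacency usual for DP-FTRL.

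\subsection{Threat model}

The adversary sees the whole transcript $y$, and hence every model iterate. It does not see the random schedules or the filter's decisions. The gradient $g_t(z;y_{<t})$ may be any function with norm at most $1$. Normalizing constants, such as the expected batch size, are public.

\subsection{Framework}

The \emph{state} of $z$ after step $t$ is $h_t(z)=(\tau(z),\pi_1(z),\dots,\pi_t(z))$. We consider only states of positive probability. The \emph{future} of a state is the conditional law of $(\pi_{t+1},\dots,\pi_T)$ given that state. A \emph{record} is an example together with a state.

\begin{definition}[Cohorts]
A \emph{cohort structure} gives, for each $t$, a partition of the states at time $t$ into \emph{cohorts}. It is \emph{admissible} if any two states in the same cohort have the same future.
\end{definition}

\begin{definition}[Stable filter]
A \emph{filter} maps each finite set $S$ of records to the subset $F(S)\subseteq S$ that it keeps. It is \emph{stable} if, whenever $S\subseteq S'$,
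\[
F(S)\subseteq F(S')\qquad\text{and}\qquad|F(S')\setminus F(S)|\le|S'\setminus S|.
\]
\end{definition}

It suffices to check stability for $S'=S\cup\{x\}$. Consider removing the $\min(k,|S|)$ records of highest score, with ties broken by a fixed order. If $|S|<k$, nothing is kept from $S$ or from $S'$. Otherwise, adding $x$ adds either $x$ or the previous $k$-th record to the kept set. So top-$k$ removal is stable.

Stability is preserved by composition, and by applying filters separately to each class label. Removing the greedy basis of a matroid is also stable, because adding $x$ either leaves that basis unchanged, adds $x$ to it, or exchanges $x$ for one of its elements. This allows, for example, top-$k$ removal with a cap on the removals from each of several disjoint subgroups.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Filtered matrix mechanism $\calM(D)$}\label{alg:main}
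Draw the schedules $\pi(z)$ for $z\in D$, and set $A\gets\{(z,h_0(z)):z\in D\}$\;
\For{$t\in[T]$}{
$u_t\gets\sum_{(z,h)\in A}\pi_t(z)\,g_t(z;y_{<t})$\;
Release the rows \eqref{eq:mm} with $r(i)=t$\;
Append $\pi_t(z)$ to the state of each record $(z,h)\in A$\;
$A\gets\bigcup_{\text{cohorts }K}F_{t,K}(\{(z,h)\in A:h\in K\})$\;
}
\Return{$y$}
\end{algorithm}

Algorithm~\ref{alg:main} is our framework. Each filter $F_{t,K}$ may be chosen as a function of $y_{\le t}$, and may be the identity. Since filters act on records, a score may depend on when its example was used.

\section{Privacy of Filtering within Cohorts}\label{sec:cohort}

Fix disjoint datasets $D$ and $X$. The case $|X|=1$ is ordinary DP. Let $|C|$ be the entrywise absolute value of $C$, and define
\[
P_X=\mathbb{E}\,\Nor\Big(|C|\sum_{x\in X}\pi(x),\,I_N\Big),\qquad Q=\Nor(0,I_N),
\]
where the mixture is over the schedules. This is the standard dominating pair for the unfiltered mechanism \cite{CGST24,CGH25}. For $C\ge0$ it is exact, being attained by $D=\emptyset$, $d=1$ and $g_t\equiv1$.

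\subsection{Analysis}

We first show that the filter cannot change the law of the steps at which the two runs may differ.

\begin{lemma}[Schedule transfer]\label{lem:transfer}
Suppose the cohorts are admissible and the filters are stable. Let $\omega=(\pi(z))_{z\in D}$ and $\chi=(\pi(x))_{x\in X}$. There are functions $u_t(\omega,y_{<t})$ and $v_t(\omega,\chi,y_{<t})$, with
\[
\norm{v_t}\le\sum_{x\in X}\pi_t(x)\quad\text{always},
\]
such that \eqref{eq:mm} has law $\calM(D)$ on inputs $u_t$, and law $\calM(D\cup X)$ on inputs $u_t+v_t$.
\end{lemma}
\begin{proof}
We define two runs, both driven by the same arbitrary transcript $y$. The \emph{small run} is Algorithm~\ref{alg:main} on $D$ with schedules $\omega$, and $u_t$ is its gradient sum. This gives the claim about $\calM(D)$.

\emph{The large run.} This run starts from $D\cup X$ and treats the elements of $X$ as tickets. It maintains two invariants at the start of each step $t$.
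\begin{enumerate}
\item[(i)] Its active records include those of the small run. We call the others \emph{extra}.
\item[(ii)] The extra records hold distinct tickets. The state of the record holding ticket $x$ has the same future as $h_{t-1}(x)$, the state computed from $\pi(x)$.
\end{enumerate}
Initially each $x\in X$ holds its own ticket. At step $t$, a record $(z,h)$ common to both runs reads the bit $\pi_t(z)$, and the extra record holding ticket $x$ reads the bit $\pi_t(x)$. Each record contributes its own gradient if its bit is $1$, and appends the bit to its state. Let $v_t$ be the total contribution of the extra records. The gradient sum is then $u_t+v_t$, and the bound on $v_t$ holds because the tickets are distinct.

Two equal laws remain equal after conditioning on the same first bit. Hence the new state of the holder of $x$ has positive probability, and has the same future as $h_t(x)$.

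Now both runs apply the same filters. Fix a cohort $K$. By stability, the large run keeps every record in $K$ that the small run keeps, which gives (i). Also by stability, the number of extra records in $K$ does not grow. We can therefore collect the tickets held in $K$ before filtering and hand distinct ones, by a fixed rule, to the extra records in $K$ after filtering. All states in $K$ have the same future, so (ii) holds at step $t+1$.

\emph{The law of the large run.} Let $y$ be generated by \eqref{eq:mm} from the inputs $u_t+v_t$. Condition on the first $t-1$ bits of all schedules in $\omega$ and $\chi$, and on the noise in $y_{<t}$. This determines both runs, with their tickets, up to the start of step $t$. The $t$-th bits of the schedules are conditionally independent, and each has the law prescribed by that schedule's own state.

The active records of the large run read distinct schedules. By (i) and (ii), their bits are thus independent, and each has the law prescribed by the state of the record that reads it. The same is true in Algorithm~\ref{alg:main} on $D\cup X$. Given these bits, both processes form the gradient sum, add fresh noise, and filter in the same way. They have the same initial records and the same transition laws, so their transcripts have the same law.
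\end{proof}

The direction of $v_t$ may depend on earlier bits of $\chi$, since these affect which example holds each ticket. Lemma~\ref{lem:mog} permits this dependence.

\begin{theorem}\label{thm:main}
For every matrix $C$, every sampler, every admissible cohort structure, and all adaptively chosen stable filters, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
(\calM(D\cup X),\calM(D))\preceq(P_X,Q)\qquad\text{for all disjoint }D,X.
\end{equation}
\end{theorem}
\begin{proof}
Use the representation of Lemma~\ref{lem:transfer} and fix $\omega$. Transform the transcript by
\begin{equation}\label{eq:shift}
\tilde y_i=y_i-\sum_tC_{it}\,u_t(\omega,y_{<t}).
\end{equation}
The subtracted term depends only on rows before $i$. So this map is a bijection, and $y_1,\dots,y_i$ can be recovered from $\tilde y_1,\dots,\tilde y_i$.

On $D$, the transformed transcript is pure noise. On $D\cup X$, it satisfies $\tilde y_i=m_i^\chi+\xi_i$, where $m_i^\chi=\sum_tC_{it}v_t$ is a function of $\chi$ and the earlier rows, and
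\[
\norm{m_i^\chi}\le\sum_t|C_{it}|\sum_{x\in X}\pi_t(x).
\]
As $\chi$ is independent of $\omega$, Lemma~\ref{lem:mog} gives \eqref{eq:main} conditionally on $\omega$. Finally, $\omega$ has the same law in both runs and $H_\gamma$ is jointly convex, so we may average over $\omega$.
\end{proof}

\subsection{Variants of DP-SGD and DP-FTRL}\label{ssec:variants}

Table~\ref{tab:cohorts} lists admissible cohorts for common samplers. In each case, the listed information determines the law of the remaining schedule. Any accountant for $(P_X,Q)$ then applies to the filtered algorithm unchanged.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Sampler & Examples that may be ranked together\\
\midrule
Poisson sampling & All\\
Random allocation, redrawn each epoch \cite{FS25} & All, at the end of an epoch\\
Fixed order, or cyclic Poisson \cite{CGM23} & Same batch or group\\
Balls-in-bins with fixed bins \cite{CGH25} & Same bin, or all not yet used\\
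Min-sep subsampling, cold start \cite{DG26} & Same remaining waiting time\\
Min-sep random allocation \cite{MG26} & Same waiting time and number of past uses\\
\bottomrule
\end{tabular}
\caption{Admissible cohorts. The matrix $C$ is arbitrary in every row.}\label{tab:cohorts}
\end{table}

\begin{corollary}\label{cor:sgd}
Filtered Poisson DP-SGD \cite[Algorithm 2]{MBZ26}, with rate $q$, noise multiplier $\sigma$, and global or per-class filtering, is dominated on $(D\cup\{x\},D)$ by the $T$-fold product of the pair $\big((1-q)\Nor(0,1)+q\Nor(1/\sigma,1),\ \Nor(0,1)\big)$.
\end{corollary}
\begin{proof}
All states have the same future, so a single cohort is admissible. An example's stored score is a function of its record and the transcript. Apply Theorem~\ref{thm:main} with $C=I/\sigma$.
\end{proof}

That algorithm refreshes a score only when its example is sampled, so its filter depends on the secret sampling bits. The composition lemma of \cite{MBZ26} takes the filter to be a function of the dataset and the earlier outputs. Corollary~\ref{cor:sgd} shows that the additional dependence does no harm.

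Now consider a \emph{fixed order}, with $E$ epochs of $b$ steps, where step $(e,j):=(e-1)b+j$ uses batch $j$. For a family of subsets of $[T]$, the sensitivity of $C$ is the supremum of $\norm{CV}_F$ over all $d$ and all $V\in\R^{T\times d}$ whose rows have norm at most $1$ and vanish outside one set in the family. We use three families:
\begin{itemize}
\item $\sfix(C)$: the sets $\{(e,j):e\in[E]\}$ for $j\in[b]$;
\item $\ssep(C)$: the sets whose elements are at least $b$ apart;
\item $\sepo(C)$: the sets with at most one step in each epoch.
\end{itemize}
The families are nested, so $\sfix\le\ssep\le\sepo$. The first two sensitivities are the standard ones \cite{CMRT23,CGM23}. They coincide for lower-triangular Toeplitz matrices with nonnegative nonincreasing coefficients \cite[Theorem 2]{KL24}. They also coincide, with value $\kappa\sqrt E$, when all columns have norm $\kappa$ and $C$ is \emph{$b$-banded}, meaning that $C_{it}=0$ unless $0\le i-t<b$.

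\begin{corollary}\label{cor:ftrl}
For any real matrix $C$, fixed-order DP-FTRL with stable filters applied within batches is $\sfix(C)$-GDP, as it is without filtering.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:transfer} with $X=\{x\}$, the vectors $v_t$ have norm at most $1$ and vanish outside the steps that use the batch of $x$. Apply \eqref{eq:shift} and Lemma~\ref{lem:gdp}.
\end{proof}

\subsection{Necessity of the hypotheses}

Let $\Delta_w(\gamma)=H_\gamma(\Nor(w,1)\|\Nor(0,1))$, which is unchanged if the two Gaussians are swapped. We have $\Delta_0(\gamma)=0$ for $\gamma\ge1$. For $w>0$, the Gaussian tail estimate gives
\begin{equation}\label{eq:tail}
\log\Delta_w(\gamma)\sim-\frac{\log^2\gamma}{2w^2}\qquad(\gamma\to\infty).
\end{equation}

\begin{theorem}\label{thm:converse}
\begin{enumerate}
\item[(a)] Fix any sampler, and let a cohort $K$ at time $t\in[T-1]$ contain two states with different futures. Suppose the only filtering is to remove the top-scoring record in $K$ after step $t$. Then there are a nonnegative invertible lower-triangular $C$, gradients, scores depending only on the example and the transcript, neighbors $D$ and $D\cup\{x\}$, and $\gamma>1$ such that
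\[
H_\gamma(\calM(D\cup\{x\})\|\calM(D))>\max\{H_\gamma(P_{\{x\}}\|Q),\,H_\gamma(Q\|P_{\{x\}})\}.
\]
\item[(b)] Let $F$ be a filter on sets of examples that is not stable. Apply it after the first step of DP-SGD with $T=2$, $C=I$ and Poisson rate $q\in(0,1)$. Then \eqref{eq:main} fails for some gradients, some $D$, and some $X$ with $|X|=1$.
\end{enumerate}
\end{theorem}

For a sampler with one type, the right side in (a) is the optimal $\delta$ of the unfiltered mechanism at $\eps=\log\gamma$. Part (a) applies, for instance, to global filtering under balls-in-bins batching, although that sampler is permutation-invariant.

\begin{proof}
(a) For a state $h$ at time $t$ and a set $S\subseteq\{t+1,\dots,T\}$, let $\rho_S(h)$ be the probability, given $h$, of being used at every step in $S$. These numbers determine the future of $h$, by inclusion--exclusion. So $\rho_S$ is nonconstant on $K$ for some $S$, of size $m\ge1$. Let $h^*=(\tau^*,p_1,\dots,p_t)$ maximize it over $K$, and give $x$ the type of a state in $K$ that does not.

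Let $W$ be the number of steps in $S$ at which $x$ is scheduled. Define $W'$ in the same way, except that if $h_t(x)\in K$, the remaining schedule is redrawn from the future of $h^*$. Then
\[
\rho':=\Pr[W'=m]>\Pr[W=m]=:\rho.
\]
Let $P_0$, $P_0'$ and $Q_0$ be the laws of $W+\xi$, $W'+\xi$ and $\xi$, for an independent $\xi\sim\Nor(0,1)$.

\emph{Step 1: for all large $\gamma$,}
\begin{equation}\label{eq:gap}
H_\gamma(P_0'\|Q_0)>\max\{H_\gamma(P_0\|Q_0),\,H_\gamma(Q_0\|P_0)\}.
\end{equation}
The left side is at least $\rho'\Delta_m(\gamma/\rho')>0$. Since $\rho<1$, the variable $W$ takes some value $w<m$ with probability $\beta>0$, and so $H_\gamma(Q_0\|P_0)\le\Delta_w(\beta\gamma)$. By \eqref{eq:tail}, this is eventually smaller than the left side.

If $W\equiv0$, then $H_\gamma(P_0\|Q_0)=0$ for $\gamma\ge1$. Otherwise $dP_0/dQ_0$ increases to infinity, so for large $\gamma$ the event attaining $H_\gamma(P_0\|Q_0)$ is a half-line $(a,\infty)$, where $a\to\infty$ with $\gamma$. After division by $\Pr[m+\xi>a]$, its probabilities under $P_0'$ and $P_0$ tend to $\rho'$ and $\rho$. The same event therefore eventually shows that $H_\gamma(P_0'\|Q_0)>H_\gamma(P_0\|Q_0)$. Fix $\gamma>1$ satisfying \eqref{eq:gap}.

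\emph{Step 2: the filter realizes $(P_0',Q_0)$.} For small $\eta>0$, let $C=\eta I+\be_T\mathbf 1_S^\top$. Let $D=\{z_1,\dots,z_n\}$ consist of examples of type $\tau^*$, and index the gradient coordinates by $0,\dots,n$. In steps $s\le t$, give $z_i$ gradient $\be_i$ and $x$ gradient $0$. Define
\[
\Lambda_i=\sum_{s\le t}(2p_s-1)\,y_s[i],\qquad i\in[n].
\]
The pairs $(\Lambda_i,\pi(z_i))$ are i.i.d. Given $h_t(z_i)$, the statistic $\Lambda_i$ is Gaussian with variance $t$, and its mean is uniquely largest when $h_t(z_i)=h^*$. Hence there is a threshold $\lambda$ with $\Pr[h_t(z_i)=h^*\mid\Lambda_i>\lambda]\ge1-\eta$. Let $J$ be the first index with $\Lambda_J>\lambda$, or $1$ if there is none. For large $n$, the event $h_t(z_J)=h^*$ has probability at least $1-2\eta$.

Give $x$ score $2$, $z_J$ score $1$, and all other examples score $0$. After step $t$, give $x$ and $z_J$ gradient $\be_0$, and all others gradient $0$. Condition on $h_t(z_J)=h^*$. This does not affect $\pi(x)$ or the noise in coordinate $0$. The remaining schedule of $z_J$ follows the future of $h^*$, because $J$ depends only on the first $t$ steps.

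On $D$, the filter removes $z_J$, so $y_T[0]\sim Q_0$. On $D\cup\{x\}$, exactly one of $x$ and $z_J$ survives, and it is $z_J$ precisely when $h_t(x)\in K$. So $y_T[0]$ is distributed as $W'+\xi$, up to a shift of at most $\eta$ that is independent of $\xi$.

As $\eta\to0$, the unconditional laws of $y_T[0]$ thus converge in total variation to $(P_0',Q_0)$. Likewise $(P_{\{x\}},Q)$ converges to $(P_0,Q_0)$, up to independent coordinates of pure noise. Since $H_\gamma$ is continuous in total variation, \eqref{eq:gap} proves (a) for small $\eta$.

(b) There are $D$ and $x$ such that either some $z\in F(D)$ is missing from $F(D\cup\{x\})$, or $F(D\cup\{x\})\setminus F(D)$ contains two examples. Give that example, or those two, gradient $1$ at step $2$, and let all other gradients be $0$.

In the first case, $H_\gamma(\calM(D)\|\calM(D\cup\{x\}))>0$ for all $\gamma$, whereas $H_\gamma(Q\|P_{\{x\}})=0$ for $\gamma\ge(1-q)^{-2}$. In the second case, $H_\gamma(\calM(D\cup\{x\})\|\calM(D))\ge q^2\Delta_2(\gamma/q^2)$, whereas $H_\gamma(P_{\{x\}}\|Q)\le\Delta_{\sqrt2}(\gamma)$ by convexity. By \eqref{eq:tail}, the former is larger for large $\gamma$.
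\end{proof}

\section{Global Filtering for DP-FTRL}\label{sec:global}

We return to the fixed order of Section~\ref{ssec:variants}, and now rank the whole active set after each epoch. The active sets are $D_e=D$ for $e\le1$ and $D_{e+1}=F_e(D_e)$ for $e\ge1$, where $F_e$ is a stable filter chosen from the transcript so far. Schedules are deterministic, so we identify records with examples. For an integer $R\ge1$, step $t=(e,j)$ feeds \eqref{eq:mm} the sum
\begin{equation}\label{eq:fade}
u_t=\sum_{z\in D\text{ in batch }j}w_e(z)\,g_t(z;y_{<t}),\qquad w_e(z)=\frac1R\sum_{r=0}^{R-1}\ind[z\in D_{e-r}].
\end{equation}
The case $R=1$ is the unmodified filter. For larger $R$, the weight of a flagged example falls to zero in $R$ equal decrements. Examples that are not flagged keep weight $1$.

Fix a transcript, and run this procedure on both $D$ and $D'=D\cup\{x\}$. By stability, $D_e\subseteq D_e'$ and $|D'_e\setminus D_e|\le1$ for all $e$. Let $j_e$ be the batch of the extra example, chosen arbitrarily if there is none. The difference $V\in\R^{T\times d}$ of the two input streams satisfies
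\begin{equation}\label{eq:mass}
\norm{V_{(e,j)}}\le a_{(e,j)}:=\frac1R\sum_{r=0}^{R-1}\ind[j_{e-r}=j].
\end{equation}
By the shift \eqref{eq:shift} and Lemma~\ref{lem:gdp}, the mechanism is $\kappa$-GDP whenever $\norm{CV}_F\le\kappa$ for all neighbors and all transcripts.

\subsection{The unmodified filter}

\begin{theorem}\label{thm:hard}
For $R=1$ and any $C$, the mechanism is $\sepo(C)$-GDP. No smaller parameter holds in the worst case, even for top-$1$ removal with fixed scores.
\end{theorem}
\begin{proof}
The upper bound is immediate from \eqref{eq:mass}. Conversely, let $V$ have rows of norm at most $1$, supported on one step $t_e$ in each epoch $e$. Place an example $z_e$ in the batch used at $t_e$, with gradient $V_{t_e}$ at that step and $0$ otherwise. Let the scores decrease in $e$.

On $\{z_1,\dots,z_E\}$, the example $z_e$ is removed after epoch $e$, so the input stream is $V$. On $\{z_2,\dots,z_E\}$, it is removed after epoch $e-1$, so the input stream is $0$. The two transcripts are Gaussians with identity covariance whose means are $\norm{CV}_F$ apart.
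\end{proof}

In this instance the added example is removed at the first opportunity, and the privacy loss is still the largest possible.

\textbf{Tree aggregation.} Let $b$ be a power of two. Every dyadic interval then lies inside an epoch or is a union of epochs. So $\norm{C\mathbf 1_S}$ is the same for all sets $S$ with exactly one step per epoch. Since $C\ge0$, it follows that $\sepo=\sfix$, and the global filter costs nothing. The same holds for any mechanism that is restarted with the same matrix in each epoch.

\textbf{Banded square root.} Let $C$ be the $b$-banded Toeplitz matrix with coefficients $c_i=4^{-i}\binom{2i}{i}$ \cite{KL24}, let $E$ be even, and put $G=\sum_{i<b}c_i^2$. Then $\ssep^2=EG$. The coefficients decrease from $c_0=1$, so two adjacent full columns have inner product at least $G-1$. The set $\{b,b+1,3b,3b+1,\dots\}$ therefore gives $\sepo^2\ge E(2G-1)$, and Theorem~\ref{thm:fade} below gives $\sepo^2\le2EG$. Since $G\to\infty$ with $b$, the cost of the global filter tends to a factor $\sqrt2$.

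\subsection{Fading}

We first show that minimum separation also controls fractional participation.

\begin{lemma}\label{lem:window}
Suppose $\norm{V_t}\le a_t$ for all $t$, and any $b$ consecutive $a_t$ sum to at most $1$. Then $\norm{CV}_F\le\ssep(C)$.
\end{lemma}
\begin{proof}
Lay half-open intervals $I_1,\dots,I_T$ of lengths $a_1,\dots,a_T$ end to end. Draw $U$ uniformly from $[0,1)$, and select step $t$ if $I_t$ meets $U+\mathbb Z$. This happens with probability $a_t$. Any $b$ consecutive intervals contain at most one point of $U+\mathbb Z$, so the selected steps are at least $b$ apart. Let $V^U$ have rows $V_t/a_t$ at the selected steps and $0$ elsewhere. Then $V=\mathbb E\,V^U$, and $\norm{CV}_F\le\mathbb E\norm{CV^U}_F\le\ssep(C)$.
\end{proof}

\begin{theorem}\label{thm:fade}
For every $C$ and $R\ge1$, the mechanism \eqref{eq:fade} is $(1+\frac1R)\,\ssep(C)$-GDP. If $C$ is $b$-banded with column norms at most $\kappa$, it is $\kappa\sqrt{(1+1/R)E}$-GDP.
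\end{theorem}
\begin{proof}
The numbers $a_t$ in \eqref{eq:mass} sum to $1$ over each epoch. Any other window of $b$ consecutive steps consists, for some $e$ and $j$, of the steps $(e,i)$ with $i>j$ and the steps $(e+1,i)$ with $i\le j$. Over this window they sum to
\[
\frac1R\Big(\sum_{l=e-R+1}^{e}\ind[j_l>j]+\sum_{l=e-R+2}^{e+1}\ind[j_l\le j]\Big)\le\frac{R+1}{R},
\]
because each of the $R+1$ indices $l$ contributes at most once. Lemma~\ref{lem:window}, applied to $V/(1+1/R)$, gives the first claim.

If $C$ is $b$-banded, each of its rows is supported on one window. By Cauchy--Schwarz,
\[
\norm{CV}_F^2\le\sum_i\Big(\sum_t|C_{it}|a_t\Big)^2\le\Big(1+\frac1R\Big)\sum_{i,t}C_{it}^2a_t\le\Big(1+\frac1R\Big)\kappa^2E.\qedhere
\]
\end{proof}

\textbf{Dropping flagged examples at once.} The same guarantee is available without using a flagged example again. Let $L_e$ apply $F_e$ to each batch separately, and let it be the identity for $e\le0$. In \eqref{eq:fade}, replace $D_{e-r}$ by
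\[
D_e^{(r)}=L_{e-1}\circ\dots\circ L_{e-r}(D_{e-r}).
\]
The maps $L_e$ are stable and keep the extra example in its batch. So \eqref{eq:mass} still holds, and with it Theorem~\ref{thm:fade}. Monotonicity gives $L_e(S)\subseteq F_e(S)$, and hence $D_e=D_e^{(0)}\supseteq D_e^{(1)}\supseteq\cdots$. Flagged examples thus have weight zero immediately. In exchange, the examples in $D_e\setminus D_e^{(R-1)}$ have reduced weight. For top-$k$ removal there are at most $(R-1)bk$ of them.

\subsection{A matching lower bound}

A \emph{rule of latency $R$} chooses the weights $w_e(z)$ as a deterministic function of the dataset and the scores, independently of $C$. It must give weight $1$ to every $z\in D_e$, and weight $0$ to every $z\notin D_{e-R+1}$. The weights in \eqref{eq:fade} are one such rule.

\begin{theorem}\label{thm:lower}
Let $b,E>R$ and $\beta<1+1/R$. For every rule of latency $R$ for top-$1$ removal, there are gradients, scores, and a nonnegative invertible lower-triangular $C$ for which the mechanism is not $\beta\,\ssep(C)$-GDP.
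\end{theorem}
\begin{proof}
For $0\le r\le R$, let $t_r=b+(R-r)(b-1)$. Then $t_R$ is in epoch $1$ and $t_0$ is in epoch $R+1$. Place $z_r$ in the batch used at $t_r$, with scalar gradient $1$ at that step and $0$ otherwise. Let $D^r$ consist of $z_0,\dots,z_r$ and $E$ decoys with zero gradients. After epoch $1$, rank $z_R>\dots>z_0$ above the decoys. After later epochs, rank the decoys highest. On $D^r$, the filter removes $z_r$ first, and only decoys after that.

Let $\alpha_r$ be the weight of $z_r$ at step $t_r$ on $D^r$. The constraints on the rule give $\alpha_R=1$ and $\alpha_0=0$. So $\alpha_{r+1}-\alpha_r\ge1/R$ for some $r$. For the neighbors $D^{r+1}$ and $D^r$, the difference $V$ of the input streams equals $\alpha_{r+1}$ at $t_{r+1}$, equals $1-\alpha_r$ at $t_r$, and vanishes elsewhere.

Take $C=\eta I+\be_T(\be_{t_r}+\be_{t_{r+1}})^\top$. The two transcripts are Gaussians with identity covariance whose means are $\norm{CV}$ apart. As $\eta\to0$, this distance tends to $1+\alpha_{r+1}-\alpha_r\ge1+1/R$. On the other hand $t_r-t_{r+1}=b-1$, so no $b$-separated set contains both steps, and $\ssep(C)\to1$.
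\end{proof}

\end{document}
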